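# Limits of Moment-Based Structure Learning in Loopy Flow Networks with Unknown Flow Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a physical flow network, flow is conserved at the nodes and the potential drop along an edge is a monotonic function of its flow. Deka, Backhaus and Chertkov showed that, under independent injections, a radial network is the minimum spanning tree for the variances of potential differences, whatever its flow functions are. For linear flows, second moments are now known to determine loopy networks as well. We show that these two results cannot be combined.

Fix independent, unbounded injections of finite variance, for example Gaussian ones. Then there is an open set of covariance matrices, each of which is produced by *every* 2-connected graph on the given nodes with suitable smooth, odd, increasing flow functions. On four or more nodes, the covariance therefore need not reveal a single edge, even in a ring. For the same injections, the spanning tree algorithm on all node pairs is guaranteed to return only true edges exactly when every block of the network is a clique.

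Higher moments do not remove the obstacle. On five or more nodes, for a specially built injection distribution, we construct two rings with no common edge whose potentials have the same joint moments of all orders. The flow functions in our examples are designed for the purpose, and the impossibility results concern moments, not the full distribution.

## I. Introduction

Power grids, gas pipelines and water mains move a commodity under the action of nodal potentials such as voltages or pressures. These potentials are often easier to measure than the status of the edges, so it is useful to infer the operational network from their fluctuations. A method that needs no model of the edges is especially attractive, since the relation between flow and potential drop may be nonlinear and poorly known.

Such a method exists for radial networks [1]. Many networks, however, contain loops that keep them connected after a failure. This paper asks how much of the radial result survives in their presence. We find that *the guarantee for second moments rests on cut vertices, and disappears when there are none*.

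### A. Prior Work

The closest work is that of Deka, Backhaus and Chertkov [1]. They weight each pair of nodes by the variance of its potential difference. They prove that a radial network with independent injections and arbitrary monotonic flow functions is the minimum spanning tree for these weights. Loopy networks are left as future work.

Guarantees for loops have since been obtained for linear or linearized flows; see the survey [2]. Deka, Talukdar, Chertkov and Salapaka [3] recover any triangle-free grid from signs in the inverse covariance of voltages when the injections are uncorrelated. They recover any grid when the injection covariance is known. Rayas, Anguluri and Dasarathy [4] give finite-sample guarantees in the latter setting under an incoherence condition. We know of no earlier result that decides whether moments suffice when loops and unknown nonlinear flows occur together. Separators of size one play a comparable role for inverse covariances of discrete graphical models [5].

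Several of our tools are classical: energy minimization and comparison for monotone networks [6], [7], Harris's inequality [8], and contractible edges [9]. Changing a high moment by placing a small mass far away is standard in the moment problem [10]. The parity argument in Lemma 9 is of a kind used to obstruct polynomial separation of semialgebraic sets [11].

### B. Contribution of This Work

All results assume independent injections.

1. We extend the variance inequality of [1] to cut vertices of arbitrary networks (Theorem 1). For unbounded injections of finite variance, we characterize the graphs on which the spanning tree algorithm never reports a false edge (Theorem 2).
2. For any such injections, even if their distribution is known, all 2-connected graphs share an open set of covariance matrices (Theorem 3). This limits every algorithm that reads only the covariance.
3. For one injection distribution, two edge-disjoint rings on five or more nodes share all moments (Theorem 4). Two moments thus determine a tree, while all moments together may fail to certify one edge of a ring.

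Section II describes the model and Section III treats cut vertices. Section IV develops a method for prescribing moments through the flow functions. Sections V and VI apply it to second moments and to all moments. Section VII concludes, and the Appendix proves three auxiliary lemmas.

## II. Flow Models for Loopy Networks

**Network Structure**: The operational network is a connected simple graph $G=(V,E)$, where $V=\{0,1,\dots,n\}$ and $0$ is the reference node. A *cut vertex* is a node whose removal disconnects $G$. The graph is *2-connected* if it has at least three nodes and no cut vertex. A *block* is a maximal connected subgraph with no cut vertex of its own. A *ring* is a cycle through all of $V$. We call a node set connected if it induces a connected subgraph.

**Flow Model**: The injections are $P=(P_1,\dots,P_n)$, with $P_0=-\sum_{a\ge1}P_a$. The flows $f_{ab}=-f_{ba}$ and the potentials $\pi$ satisfy

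$$P_a=\sum_{b:(ab)\in E}f_{ab},\qquad \pi_a-\pi_b=g_{ab}(f_{ab}),\qquad \pi_0=0. \tag{1}$$

A *flow law* $g$ is a family of continuous nondecreasing functions with $g_{ab}(0)=0$ and $g_{ba}(x)=-g_{ab}(-x)$. It is *strict* if the functions are strictly increasing. It is *regular* if they are smooth and odd, with derivatives between two positive constants. Laws that are not strict occur only inside proofs.

Put $N=\sum_{a\geq1}|P_a|$. On $\mathbb R^n$ we write $|\cdot|$ for the maximum norm, $e_a$ for a basis vector, $\mathbf 1_S$ for the indicator of $S$, and $\mathbf 1$ for the all-ones vector. The next two lemmas are proved in the Appendix.

**Lemma 1.** *For every law $g$, Eq. (1) has a solution with $|f_{ab}|\le N$ on every edge. All solutions have the same potentials $\pi^g$, which depend continuously on $P$. Any two laws satisfy*

$$|\pi^g-\pi^{h}|\le n\max_{(ab)\in E}\ \max_{|x|\le N}|g_{ab}(x)-h_{ab}(x)|. \tag{2}$$

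By uniqueness, $\pi^{tg}=t\pi^g$ for $t\ge0$.

**Lemma 2.** *For a strict law, raising one injection $P_a$, $a\neq0$, changes the potentials by a vector $\psi$ with $0\le\psi_b\le\psi_a$ for all $b$. If some path from $b$ to $0$ avoids $a$, then $\psi_b<\psi_a$.*

**Assumption 1:** The injections $P_1,\dots,P_n$ are independent and have finite, positive variances.

**Assumption 2:** Each injection is unbounded, that is, $\mathbb P(|P_a|>t)>0$ for all $t$.

**Statistics**: Let $\Omega(g)$ be the covariance matrix of $\pi^g\in\mathbb R^n$. Let $M_k(g)=\mathbb E[(\pi^g)^{\otimes k}]$ be the tensor of its joint moments of order $k$. The weights of [1] are

$$\phi_{ab}=\operatorname{Var}(\pi_a-\pi_b),\qquad a,b\in V.$$

Since $2\Omega_{ab}=\phi_{a0}+\phi_{b0}-\phi_{ab}$, the weights and the covariance determine each other linearly. A *minimum spanning tree* is always taken over all node pairs, with weights $\phi$.

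## III. Trends in Second Moments across Cut Vertices

The positive dependence argument of [1] needs only a separating node. We use it in the form of Harris's inequality [8]: two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

**Theorem 1.** *Let Assumption 1 hold, and let $g$ be a strict law whose potentials have finite variance. If $a$ and $c$ lie in different components of $G-b$, then*

$$\phi_{ac}\ge\phi_{ab}+\phi_{bc}>\max(\phi_{ab},\phi_{bc}). \tag{3}$$

*Every minimum spanning tree is a union of minimum spanning trees on the node sets of the blocks. In particular, it contains every bridge of $G$.*

*Proof.* Let $A$ be the component of $G-b$ containing $a$. After exchanging $a$ and $c$ if necessary, $0\notin A$.

On $A\cup\{b\}$, Eq. (1) describes a network with reference $b$. By Lemma 2, $\pi_a-\pi_b$ is a nondecreasing function of the injections in $A$, and it depends on no others.

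On $V\setminus A$, Eq. (1) describes a network in which $\sum_{i\in A}P_i$ is added to the injection at $b$. By Lemma 2, $\pi_b-\pi_c$ is also nondecreasing in the injections in $A$. If $b=0$, it does not depend on them.

Apply Harris's inequality conditionally on the injections outside $A$. The conditional mean of $\pi_a-\pi_b$ is constant, so $\operatorname{Cov}(\pi_a-\pi_b,\pi_b-\pi_c)\ge0$. This is the first inequality in (3).

Of any two distinct nodes $u,v$, one, say $v$, has a path to $0$ that avoids the other. Then $\pi_u-\pi_v$ is strictly increasing in $P_u$, so $\phi_{uv}>0$. This gives the second inequality.

Two nodes with no common block are separated by a cut vertex. By (3), they form the strictly heaviest side of a triangle, so no minimum spanning tree joins them. The spanning trees that use only pairs within blocks are exactly the unions of spanning trees on the blocks' node sets. The minimization therefore splits over the blocks. ∎

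For a tree, every edge is a bridge and we recover the conclusion of [1]. We now turn to what happens inside a block.

## IV. Prescribing Moments through Large Flows

We start from the law $g_{ab}(x)=x$ and modify it at successively larger flows. Each modification adjusts one statistic and barely disturbs the earlier ones. A fixed point argument then removes the remaining errors.

A *step above $\rho$* is a smooth odd law whose functions vanish on $[-\rho,\rho]$ and are constant for large positive arguments. To build steps, fix a smooth, odd, nondecreasing function $\sigma$ that equals $0$ on $[-1,1]$ and $1$ on $[2,\infty)$.

Let $\mathcal L_B$ be the set of laws with $|g_{ab}(x)|\le B+|x|$. Take $g\in\mathcal L_B$, a step $h$ above $\rho$, and $t\ge0$. Put

$$W=n(B+N),\qquad \chi=\mathbf 1_{\{N>\rho\}}.$$

By (2), we have $\pi^h=0$ and $\pi^{g+th}=\pi^g$ whenever $\chi=0$. The same inequality gives

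$$|\pi^g|\le W,\qquad |\pi^{g+th}-t\pi^h|\le W,\qquad |\pi^{g+th}-\pi^g-t\pi^h|\le2W\chi. \tag{4}$$

Below, a limit is called *uniform* if, for every $B$, it is uniform over $g\in\mathcal L_B$ and $\lambda\in[0,B]$.

**Lemma 3.** *Suppose $\mathbb EN^k<\infty$. Let $h^j$ be steps above $\rho_j\to\infty$ such that $\pi^{h^j}$ is bounded in $L^k$ and $M_k(h^j)\to A$. Then, uniformly,*

$$M_i(g+\lambda^{1/k}h^j)-M_i(g)\longrightarrow\begin{cases}0,&i<k,\\ \lambda A,&i=k.\end{cases}$$

*Proof.* The two potential vectors agree when $\chi=0$, and $W\chi\to0$ in $L^k$. By (4) and Hölder's inequality, the difference equals $\lambda^{i/k}M_i(h^j)+o(1)$ for $i\le k$. For $i<k$,

$$\mathbb E|\pi^{h^j}|^i\le\big(\mathbb E|\pi^{h^j}|^k\big)^{i/k}\,\mathbb P(N>\rho_j)^{1-i/k}\to0.\qquad∎$$

Consider an ordered list of statistics $F_1,F_2,\dots$ with values in Euclidean spaces. We allow two kinds of list:

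- finitely many linear functions of $\Omega$, with $\mathbb EN^2<\infty$;
- the tensors $F_k=M_k$, for finitely many or all $k$, with all moments of $N$ finite.

**Definition 1:** A vector $A$ is a *move at stage $k$* on $G$ if there are $\kappa>0$ and steps $h^j$ above $\rho_j\to\infty$ with the following property. The difference $F_i(g+\lambda^\kappa h^j)-F_i(g)$ tends uniformly to $0$ for $i<k$, and to $\lambda A$ for $i=k$. The convex cone generated by these moves is denoted $\mathcal C_k(G)$.

**Lemma 4.** *Let $\mathcal G$ be a finite family of connected graphs on $V$. Suppose that, for each $k$, a vector $A_k$ is interior to $\mathcal C_k(G)$ for all $G\in\mathcal G$. Then there are numbers $t_k>0$ with the following property. For every $G\in\mathcal G$ and all targets $T_k$ with $\|T_k-t_kA_k\|\le1$, some smooth, odd, strict law on $G$ satisfies $F_k(g)=T_k$ for all $k$. For a finite list, the law is regular.*

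*Proof.* For each $G$ we construct laws $g_y^{(k)}$ that depend on parameters $y_1,\dots,y_k$ in closed balls $\mathcal Y_1,\dots,\mathcal Y_k$. For each $k$, the whole family will lie in some $\mathcal L_B$. Start with $g^{(0)}_{ab}(x)=x$.

Given stage $k-1$, put

$$R_k=3+\sup_{G,y}\|F_k(g_y^{(k-1)})\|,$$

which is finite by (4). Each cone $\mathcal C_k(G)$ contains a simplex with $A_k$ in its interior. For large $t_k$, the ball $\mathcal Y_k$ of radius $R_k$ about $t_kA_k$ therefore lies in a simplex inside each cone. Barycentric coordinates give, for each $G$, finitely many moves $A_{k,l}$ and nonnegative affine functions $\lambda_l$ on $\mathcal Y_k$ with

$$\sum_l\lambda_l(y_k)A_{k,l}=y_k.$$

Add the corresponding terms $\lambda_l(y_k)^{\kappa_l}h_l$ to $g_y^{(k-1)}$, one at a time. After each addition the family lies in some $\mathcal L_B$. By Definition 1, the steps can be chosen above $k$ and independently of $y$ so that the resulting laws satisfy

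$$\begin{aligned}\|F_k(g_y^{(k)})-F_k(g_y^{(k-1)})-y_k\|&\le2^{-k},\\ \|F_i(g_y^{(k)})-F_i(g_y^{(k-1)})\|&\le2^{-k}\qquad(i<k).\end{aligned} \tag{5}$$

For a finite list, let $g_y$ be the last law, which is regular.

For an infinite list, let $g_y=\lim_k g_y^{(k)}$. Only finitely many steps are nonzero on a bounded interval, so $g_y$ is smooth, odd and strict. By (2), the potentials of $g_y^{(k)}$ equal those of $g_y$ once $k\ge N$. By (5), each of their even moments is bounded in $k$. Uniform integrability then shows that $M_i(g_y)$ is finite and equals $\lim_kM_i(g_y^{(k)})$.

Each map $y\mapsto F_i(g_y^{(k)})$ is continuous by (2) and dominated convergence, and the limits in $k$ are uniform in $y$. So $y\mapsto F_k(g_y)$ is continuous on the compact convex product $\mathcal Y=\prod_k\mathcal Y_k$. By (5),

$$\|F_k(g_y)-y_k\|\le R_k-2.$$

Define $\Phi_k(y)=T_k+y_k-F_k(g_y)$. Then

$$\|\Phi_k(y)-t_kA_k\|\le R_k-1, \tag{6}$$

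so $\Phi$ maps $\mathcal Y$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. At that point, $F_k(g_y)=T_k$ for all $k$. ∎

## V. Structure Learning with Second Moments

Assumptions 1 and 2 hold throughout this section. A nonempty set $S\subseteq\{1,\dots,n\}$ is a *shore* if both $S$ and $V\setminus S$ are connected.

**Lemma 5.** *For every shore $S$ there are steps $h^j$ above $\rho_j\to\infty$ such that, uniformly,*

$$\Omega(g+\sqrt\lambda\,h^j)-\Omega(g)\to\lambda\,\mathbf 1_S\mathbf 1_S^T.$$

*Proof.* Place $\sigma(x/\rho)$ on the edges leaving $S$, and zero on the others. Both sides of the cut are connected, so the potentials are $Z\mathbf 1_S$ for a scalar $Z$ with $|Z|\le1$.

The sum $\sum_{a\in S}P_a$ is unbounded. With positive probability, some edge of the cut therefore carries at least $2\rho$, and then $|Z|=1$. Dividing the step by $(\mathbb EZ^2)^{1/2}$ makes its second moment equal to $\mathbf 1_S\mathbf 1_S^T$. Let $\rho\to\infty$ and apply Lemma 3 with $k=2$. ∎

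This already determines the range of validity of the algorithm in [1].

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *Every block of $G$ is a clique.*
2. *For every strict law whose potentials have finite variance, every minimum spanning tree consists of edges of $G$.*

*Proof.* Theorem 1 shows that the first statement implies the second.

Conversely, suppose a block $J$ has nonadjacent nodes $a,b$. For $u\in J$, let $V_u$ be the component of $u$ after the edges of $J$ are deleted. Both $V_u$ and its complement are connected, so one of them is a shore. Among pairs in $J$, the limit in Lemma 5 for this shore adds $\lambda$ to the weight of exactly the pairs that contain $u$.

Start from $g(x)=x$ and add such a step for each $u\in J\setminus\{a\}$ in turn. Use the same $\lambda$ each time, and keep the total error in each weight below $1$. Pairs in $J$ then have weight $\lambda+O(1)$ if they contain $a$, and $2\lambda+O(1)$ otherwise. For large $\lambda$, the only minimum spanning tree on $J$ is the star at $a$. By Theorem 1, the false edge $(ab)$ is returned. ∎

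To defeat every algorithm we need a second construction. It changes the covariances between one node and an adjacent set, at the price of a very large change in that node's variance. The variances can be equalized afterwards.

**Lemma 6.** *Let $G$ be 2-connected, and let $K$ and $K\cup\{a\}$ be shores with $a\notin K$. There are steps $h^j$ above $\rho_j\to\infty$ such that the off-diagonal entries of $\Omega(g+\sqrt\lambda\,h^j)-\Omega(g)$ tend uniformly to those of*

$$\lambda\,(e_a\mathbf 1_K^T+\mathbf 1_Ke_a^T).$$

*Proof.* **Step 1: Choice of scales.** There are arbitrarily large $\tau$ with

$$\mathbb E\big[|P_a|\,;\,|P_a|>\tau\big]\le3\tau\,\mathbb P(|P_a|>\tau). \tag{7}$$

Otherwise the positive function $I(\tau)=\int_\tau^\infty\mathbb P(|P_a|>x)\,dx$ would satisfy $I+2\tau I'>0$ for almost all large $\tau$. Then $\sqrt\tau\,I(\tau)$ would eventually increase, contradicting $I(\tau)\le\mathbb EP_a^2/\tau$. All limits below are taken along values $\tau\to\infty$ that satisfy (7).

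Let $d$ be the degree of $a$, and set

$$c=\tau/d,\qquad \rho=c/(4|E|),\qquad p=\mathbb P(N>\rho)>0.$$

Choose a smooth, odd, nondecreasing function $s$ that vanishes on $[-c,c]$ and rises to the constant value $1$ just beyond $c$. Put $Z=s(P_a/d)$. If the rise is steep enough, then $\mathbb E|Z|\ge\frac12\mathbb P(|P_a|>\tau)$, and (7) gives

$$\mathbb E|ZP_a|\le6\tau\,\mathbb E|Z|. \tag{8}$$

Finite variance implies $\tau^2p\to0$. With $\beta=\tau^{1/2}p^{-1/4}$ and $\alpha=1/(\beta\,\mathbb E|Z|)$, we obtain

$$\beta/\tau\to\infty,\qquad\beta^2p\to0,\qquad\alpha\beta\,\mathbb E|Z|=1. \tag{9}$$

**Step 2: The step and its potentials.** Let $C=V\setminus(K\cup\{a\})$. Since $a$ is not a cut vertex, some edge joins $K$ to $C$. Define $h$ to be $\alpha s$ on the edges at $a$, $\beta\sigma(x/\rho)$ on the edges between $K$ and $C$, and zero elsewhere. This is a step above $\rho$. As $K$ and $C$ are connected,

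$$\pi^h=Xe_a+Y\mathbf 1_K,\qquad |Y|\le\beta.$$

If $\beta\sigma$ were replaced by zero, the potentials would be $\alpha Ze_a$. To see this, send $P_a/d$ along each edge at $a$ and complete the flow in the connected graph $G-a$. Hence (2) gives

$$|\pi^h-\alpha Ze_a|\le n\beta\chi. \tag{10}$$

Suppose that $\alpha Z>(n+1)\beta$ and $\sum_{b\in K}|P_b|\le c/2$. Then $X>\beta$, so every edge at $a$ has a positive drop and carries more than $c$ away from $a$. At least one of these edges enters $K$. The net flow from $K$ to $C$ thus exceeds $c/2$. Some edge from $K$ to $C$ carries more than $2\rho$, and so $Y=\beta$. In the same way, $Y=-\beta$ if $\alpha Z<-(n+1)\beta$ and $\sum_{b\in K}|P_b|\le c/2$.

On these two events $ZY=\beta|Z|$. Elsewhere the two sides differ by at most $2\beta|Z|$. The variable $Z$ vanishes when $\chi=0$, and it is independent of the injections in $K$. Therefore

$$\big|\alpha\,\mathbb E[ZY]-1\big|\le2(n+1)\beta^2p+2\,\mathbb P\Big(\sum_{b\in K}|P_b|>c/2\Big)\to0. \tag{11}$$

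**Step 3: The covariance.** Write $\tilde\pi=\pi^{g+\sqrt\lambda h}$. By (4), (9) and (10),

$$\tilde\pi-\pi^g-\sqrt\lambda\,\alpha Ze_a\to0\quad\text{in }L^2,\text{ uniformly}.$$

So entries that do not involve $a$ change by $o(1)$. For $b\ne a$, the entry $(a,b)$ changes by $\sqrt\lambda\,\alpha\operatorname{Cov}(Z,\tilde\pi_b)+o(1)$.

The mean of $\tilde\pi_b$ is bounded and $\alpha\mathbb E|Z|=1/\beta\to0$, so this covariance may be replaced by $\mathbb E[Z\tilde\pi_b]$. By (4), $|\tilde\pi_b-\sqrt\lambda\,Y\mathbf 1_K(b)|\le W$. By independence, (8) and (9),

$$\alpha\,\mathbb E[|Z|W]\le n(B+\mathbb EN+6\tau)/\beta\to0.$$

Eq. (11) now shows that the entry changes by $\lambda\mathbf 1_K(b)+o(1)$. ∎

The next lemma, proved in the Appendix, shows that the two constructions supply enough directions.

**Lemma 7.** *Let $G$ be 2-connected. Let $Q$ be a symmetric $n\times n$ matrix with zero diagonal and $\mathbf 1^TQ\mathbf 1=0$. Suppose that $\mathbf 1_S^TQ\mathbf 1_S\ge0$ for every shore $S$, and that $e_a^TQ\mathbf 1_K\ge0$ for every pair $(a,K)$ as in Lemma 6. Then $Q=0$.*

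**Theorem 3.** *Let $n\ge2$, and fix injections satisfying Assumptions 1 and 2. There is $\varepsilon>0$, depending only on $n$ and the injection distribution, with the following property. For every 2-connected graph $G$ on $V$, and all numbers $\omega_{ab}=\omega_{ba}\in[1-\varepsilon,1+\varepsilon]$, some regular law on $G$ has*

$$\phi_{ab}=\omega_{ab}\qquad\text{for all distinct }a,b\in V.$$

*Proof.* Give the symmetric matrices the trace inner product. Let $\mathcal D$ be the span of $e_1e_1^T,\dots,e_ne_n^T$ and $\mathbf 1\mathbf 1^T$. Let $F_1$ and $F_2$ be the orthogonal projections of $\Omega$ onto $\mathcal D^\perp$ and $\mathcal D$ respectively.

The statistic $F_1$ ignores the diagonal of $\Omega$. Hence the projections of the matrices in Lemmas 5 and 6 are moves at stage 1. If $\mathcal C_1(G)\neq\mathcal D^\perp$, some nonzero $Q\in\mathcal D^\perp$ has a nonnegative inner product with all these matrices. This contradicts Lemma 7. So $A_1=0$ is interior to $\mathcal C_1(G)$.

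Since $G$ is 2-connected, each singleton $\{a\}$ with $a\ne0$ is a shore, and so is $\{1,\dots,n\}$. By Lemma 5, the matrices $e_ae_a^T$ and $\mathbf 1\mathbf 1^T$ are moves at stage 2. They form a basis of $\mathcal D$, so their sum $A_2=I+\mathbf 1\mathbf 1^T$ is interior to $\mathcal C_2(G)$.

Apply Lemma 4 to the family of all 2-connected graphs on $V$. On each of them, every symmetric matrix within distance $1$ of $t_2A_2$ is the covariance of a regular law. Multiplying the laws by $(2t_2)^{-1/2}$ yields a common neighborhood of $\frac12(I+\mathbf 1\mathbf 1^T)$. That matrix corresponds to $\phi_{ab}=1$ for all pairs. ∎

**Consequences for Learning**: Take any tree on $V$, and set $\omega=1-\varepsilon$ on its edges and $\omega=1$ elsewhere. On every 2-connected network, the algorithm of [1] can thus be made to return that tree.

No other use of the covariance has a better worst-case guarantee. Choose a ring uniformly at random and give it a law with $\phi\equiv1$. The covariance is then independent of the ring. A rule that uses it to name one edge is correct with probability $2/n$, as is a blind guess. For centered Gaussian injections the first and third moments add nothing, because odd laws make them vanish.

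**Necessity of 2-Connectivity**: By (3), a graph with a cut vertex cannot have all its weights in $(2/3,4/3)$. The graphs that can produce equal weights are therefore exactly the 2-connected ones.

## VI. Structure Learning with All Moments

We now let the observer use every joint moment. Our example uses injections whose rare large values occur at different nodes on different scales.

Fix $\gamma\in(0,1)$. Let $\xi_1,\dots,\xi_n$ be standard Gaussian variables. Let $I_1,I_2,\dots$ be Bernoulli variables with means $p_j=\gamma2^{-j^2}$. Take all of these to be independent, and set

$$P_a=\xi_a+\sum_{j\equiv a\ (\mathrm{mod}\ n)}10^jI_j. \tag{12}$$

These injections are independent, and $P=\xi$ with probability at least $1-\gamma$. All their moments are finite, since $\sum_j10^jp_j^{1/k}<\infty$ for every $k$. In this section $F_k=M_k$, with values in the space of symmetric tensors of order $k$.

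A vector in $\mathbb R^n$ is *single-peaked on a ring $G$* if, along the path $G-0$, it strictly increases up to one node and then strictly decreases. The peak may be an end of the path. These vectors form an open set. Let $U(G)$ consist of those with positive entries.

**Lemma 8.** *For the injections (12), every $v\in U(G)$ and every $k$, the tensor $v^{\otimes k}$ is a move at stage $k$ on the ring $G$.*

*Proof.* Let $a$ be the peak and put $v_0=0$. For $j\equiv a\pmod n$, define

$$\rho_j=10^j/8,\qquad h^j_{bc}(x)=|v_b-v_c|\,\sigma(x/\rho_j).$$

Let $\Gamma_j$ be the event that $\sum_b|\xi_b|\le10^j/72$ and $I_i=0$ for all $i>j$. Its complement has probability $o(p_j)$. On $\Gamma_j$,

$$P=10^jI_je_a+P',\qquad\sum_b|P'_b|\le\frac{10^j}{9}+\frac{10^j}{72}=\rho_j.$$

If $I_j=0$, then $N\le\rho_j$ and $\pi^{h^j}=0$. If $I_j=1$, send $4\rho_j$ from $a$ to $0$ along each side of the ring. Add a flow for $P'$ of size at most $\rho_j$ on each edge. Every edge then carries at least $3\rho_j$ in the direction in which $v$ decreases. This flow solves (1) with potentials $v$, so $\pi^{h^j}=v$.

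The potentials are bounded uniformly in $j$. Hence $M_k(h^j)=p_j(v^{\otimes k}+o(1))$ and $\mathbb E|\pi^{h^j}|^k=O(p_j)$. Apply Lemma 3 to the steps $p_j^{-1/k}h^j$. ∎

For edge-disjoint rings the sets $U(G)$ and $U(H)$ are disjoint, because the smallest entry of a vector must sit at a neighbor of $0$. Even so, it can be impossible to separate them by a polynomial.

**Lemma 9.** *Suppose some vector $w$ is single-peaked on $G$, while $-w$ is single-peaked on $H$. If a polynomial $q$ is nonnegative on $U(G)$ and nonpositive on $U(H)$, then $q=0$.*

*Proof.* Suppose $q\ne0$. Let $q_0$ be the lowest nonzero homogeneous part of $u\mapsto q(\mathbf 1+u)$, and let $d$ be its degree. If $u$ is single-peaked on $G$, then $\mathbf 1+\delta u\in U(G)$ for small $\delta>0$. Therefore

$$q_0(u)=\lim_{\delta\downarrow0}\delta^{-d}q(\mathbf 1+\delta u)\ge0.$$

Likewise, $q_0(u)\le0$ whenever $u$ is single-peaked on $H$.

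The vectors that strictly increase along $G-0$ form an open set, so one of them has $q_0(u)\ne0$. Both $u$ and $-u$ are single-peaked on $G$. Thus $q_0(u)$ and $(-1)^dq_0(u)$ are both positive, and $d$ is even.

For every $u$ near $w$, it follows that $0\le q_0(u)=q_0(-u)\le0$. So $q_0$ vanishes on an open set, a contradiction. ∎

**Theorem 4.** *Let $n\ge4$, and let the injections be given by (12). There are two rings $G,H$ on $V$ with no common edge, and smooth, odd, strict laws on them, such that all joint moments of the potentials are finite and agree:*

$$\mathbb E_G\big[\pi_1^{k_1}\cdots\pi_n^{k_n}\big]=\mathbb E_H\big[\pi_1^{k_1}\cdots\pi_n^{k_n}\big]\qquad\text{for all integers }k_1,\dots,k_n\ge0.$$

*Proof.* Let $G$ visit the odd nodes in increasing order and then the even nodes in decreasing order. Let $H$ visit $n$ first and then the other nodes in increasing order:

$$G:\ 0,1,3,\dots,4,2,0,\qquad\qquad H:\ 0,n,1,2,\dots,n-1,0.$$

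The edges of $G$ are $(0,1)$, $(0,2)$, $(n-1,n)$, and $(i,i+2)$ for $1\le i\le n-2$. The edges of $H$ are $(0,n)$, $(0,n-1)$, $(1,n)$, and $(i,i+1)$ for $1\le i\le n-2$. These lists are disjoint for $n\ge4$. The vector $w=(1,2,\dots,n)$ is single-peaked on $G$, and $-w$ is single-peaked on $H$.

Fix $k$. A nonzero linear functional $\ell$ on symmetric tensors gives a nonzero polynomial $q(v)=\ell(v^{\otimes k})$. The sets $U(G)$ and $U(H)$ are open, so by Lemma 8 neither $\mathcal C_k(G)$ nor $\mathcal C_k(H)$ lies in a hyperplane. Both cones therefore have interior points.

If their interiors were disjoint, some nonzero $\ell$ would be nonnegative on $\mathcal C_k(G)$ and nonpositive on $\mathcal C_k(H)$. Lemmas 8 and 9 rule this out. The cones thus have a common interior point $A_k$ for every $k$. Lemma 4, with $\mathcal G=\{G,H\}$ and $T_k=t_kA_k$, completes the proof. ∎

For $n=4$, the two rings are a pentagon and the pentagram on the same nodes. Every pair of nodes is an edge in exactly one of them, so the moments decide the status of no pair.

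**Extension to Bounded Injections**: For a finite list of statistics, all the laws $g_y$ in Lemma 4 lie in a single $\mathcal L_B$. Clipping each injection to $[-L,L]$ alters the potentials only when $N>L$, and they remain bounded by $W$. For large $L$, every $F_k(g_y)$ therefore changes by less than $1$, uniformly in $y$. Eq. (6) leaves room for this change, so the fixed point argument still applies.

Theorem 3 consequently holds for injections clipped at a sufficiently high level. So does Theorem 4, if only moments up to a prescribed order are to be matched.

## VII. Conclusions

With independent injections and unknown monotonic flow functions, second moments respect the block structure of a network, and the spanning tree algorithm finds every bridge. For unbounded injections of finite variance, the algorithm is guaranteed to avoid false edges exactly when all blocks are cliques. For the same injections, all 2-connected graphs can produce the same covariance. For a particular injection distribution, even the full sequence of moments can fail to distinguish two rings with no common edge.

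Our flow functions are tailored to the injections and act through rare large flows. The neighborhood and the slope bounds in Theorem 3 depend on the network size and the injection distribution. The results do not exclude learning under a prescribed physical law, or from statistics other than moments. They show that an extension of [1] to loopy networks must restrict the model or use such statistics. Whether Theorem 4 holds with exactly Gaussian injections remains open.

## Appendix

**Proof of Lemma 1**: Minimize the energy $\sum_{(ab)\in E}\int_0^{f_{ab}}g_{ab}(x)\,dx$ over the flows that satisfy conservation. Cancelling flow around a directed cycle does not increase the energy. A flow without directed cycles decomposes into paths from sources to sinks, so it has $|f_{ab}|\le N$. The minimum is therefore attained within this compact range. At a minimizer, the drops $g_{ab}(f_{ab})$ sum to zero around every cycle, and so they define potentials.

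Let $(f,\pi)$ and $(f',\pi')$ be any solutions for $g$ and $h$ respectively. Put

$$\eta=\max_{(ab)\in E}|g_{ab}(f_{ab})-h_{ab}(f_{ab})|,\qquad\psi=\pi-\pi'.$$

Suppose $|\psi|>n\eta$. Since $\psi_0=0$, two consecutive values in the sorted list of the $n+1$ values of $\psi$ differ by more than $\eta$. Let $S$ be the set of nodes above this gap. For an edge with $a\in S$ and $b\notin S$,

$$h_{ab}(f_{ab})-h_{ab}(f'_{ab})\ge\psi_a-\psi_b-\eta>0,$$

so $f_{ab}>f'_{ab}$. This is impossible, because both flows have the same net outflow from $S$. Hence $|\psi|\le n\eta$.

Taking $h=g$ gives uniqueness of the potentials. Taking a solution with $|f_{ab}|\le N$ gives (2). Finally, these solutions are locally bounded in $P$, and limits of solutions are solutions. Uniqueness then implies continuity. ∎

**Proof of Lemma 2**: By strictness, the change in $f_{uv}$ has the sign of $\psi_u-\psi_v$. The net outflow rises at $a$, falls at $0$, and is unchanged elsewhere.

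At a maximizer of $\psi$, no outgoing flow falls. So $0$ is not a maximizer, and every neighbor of a maximizer other than $a$ is again a maximizer. Following any path from a maximizer to $0$, we conclude that the path contains $a$ and that $a$ is a maximizer. This proves both upper bounds. The same argument for minimizers, with $a$ and $0$ exchanged, shows that $\psi_0=0$ is the minimum. ∎

**Proof of Lemma 7**: We use the following fact about a 2-connected graph $G$.

$(*)$ *If $S\subset V$ is nonempty and $C=V\setminus S$ is connected with $|C|\ge2$, then at least two nodes $a\in C$ have a neighbor in $S$ and leave $C\setminus\{a\}$ connected.*

If the subgraph on $C$ has no cut vertex, any node of $C$ adjacent to $S$ qualifies. There are at least two such nodes, since a single one would be a cut vertex of $G$. Otherwise the subgraph has at least two end blocks, meaning blocks that contain exactly one of its cut vertices. In each end block, some other node is adjacent to $S$, or else that cut vertex would disconnect $G$. These nodes qualify, which proves $(*)$.

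Put $q(x)=x^TQx$. By $(*)$, every shore $S\neq\{1,\dots,n\}$ extends to a shore $S\cup\{a\}$ with $a\notin S\cup\{0\}$. Moreover,

$$q(\mathbf 1_{S\cup\{a\}})=q(\mathbf 1_S)+2e_a^TQ\mathbf 1_S\ge q(\mathbf 1_S).$$

Repeating the extension gives $0\le q(\mathbf 1_S)\le q(\mathbf 1)=0$. Thus $q$ vanishes on all shore indicators.

It remains to show that, in a connected graph without a cut vertex, such a quadratic form is zero. We use induction on the number of nodes. The case of two nodes is immediate.

With at least three nodes, apply $(*)$ to each singleton $\{u\}$. Every node $u$ has two neighbors $a$ for which $G-\{u,a\}$ is connected, so at least three edges $(ua)$ have this property. Contracting one of them leaves a graph without a cut vertex, and the shores of that graph lift to shores of $G$. By induction, $q$ vanishes on the hyperplane $x_u=x_a$, where $x_0=0$. The quadratic form $q$ is then divisible by three pairwise nonproportional linear forms, so $q=0$. ∎
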